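# The Price of Receiving a Program

Claude

*Autonomous unpublished manuscript*

## (Tight Bounds for Typed Interactive Combinatory Logic)

**Abstract.** Kramer's typed interactive Combinatory Logic (TiCL) gives each agent her own copies of $\mathtt K$ and $\mathtt S$, and is equipotent to its single-agent counterpart. We show that this equipotency cannot be made uniform, and we measure the failure. Fix a simple type $\sigma$ and identify programs up to $\beta\eta$-equality. How many of her own combinators must an agent contribute to a TiCL-term of type $\sigma$ in order to end up with her own copy of a given program? The other agents may contribute anything. If the subterms of closed normal forms of type $\sigma$ have boundedly many free variables, then one fixed receiver serves all programs. *At every other type, the worst case over programs of size at most $n$ is $\Theta(\log^* n)$.* A single exchange attains the upper bound, and the lower bound holds for any amount of interaction. As a by-product, Joly's characterisation of the finitely generated types becomes quantitative and extends from one atom to any number of atoms.

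**Keywords** finite models; finitely generated types; interactive computation; interpreted communication; lower bounds; mobile code.

## 1 Introduction

This paper is about the transfer of programs between the agents of a simply typed combinatory calculus, and about the part of that transfer which nobody can do on the recipient's behalf.

### 1.1 Motivation, Goal & Problem

#### 1.1.1 Motivation

In [Kra12a, Section 3.3], Kramer introduces interactive Combinatory Logic (iCL), whose combinators carry agent names and can travel as messages. He shows that its simply typed variant TiCL is equipotent to ordinary typed Combinatory Logic (TCL), and proposes to compare interactive with non-interactive computation one typing discipline at a time.

Equipotency says that every joint program *has* a single-agent equivalent. An outside observer obtains one by changing all agent names. But renaming is not an operation of the calculus, so it remains to be seen whether an agent can *obtain* that equivalent.

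#### 1.1.2 Goal

We want to know how far equipotency can be strengthened in this direction. Can a fixed term of agent $a$ acquire every program of a given type from a cooperating sender? If not, how fast must that term grow?

#### 1.1.3 Problem

Kramer takes the task of interpreted communication to be the reproduction of a message's meaning at its destination [Kra12a, Section 1.1.3]. For mobile code, we take the meaning to be a $\beta\eta$-class. It has been reproduced at $a$ when it is expressed by $a$'s own combinators.

Call the *share* of a program the least number of $a$'s combinators in a TiCL-term, of the program's type, that reduces to such an expression (cf. Definition 3). Our problem is to determine the greatest share $\mathrm{share}_\sigma(n)$ of a program of type $\sigma$ and size at most $n$.

### 1.2 Solution & Methodology

#### 1.2.1 Solution

The *width* of a program is the greatest number of free variables in a subterm of its long normal form. For every simple type $\sigma$, we prove that

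$$
\mathrm{share}_\sigma(n)=\begin{cases}O(1)&\text{if the programs of type $\sigma$ have bounded width,}\\ \Theta(\log^* n)&\text{otherwise.}\end{cases}
$$

Constants may depend on $\sigma$. Without types, nine combinators always suffice (cf. Remark 1).

#### 1.2.2 Methodology

For the upper bound, the recipient offers a few typed building blocks and the sender assembles them. With $O(k)$ blocks, the number of distinguishable variable names is an exponential tower of height $k$.

The lower bound has three steps.

1. Reduction creates no new typed instance of a combinator. If $a$ starts with $m$ instances, then her final term can be retyped with types of depth $O(m)$.
2. Every type of unbounded width has a program whose variable occurrences describe $k$ iterated powersets. A small finite model can check this description.
3. We shorten $a$'s term while preserving its value in that model. Its normal form still describes $k$ iterated powersets, yet its size is at most a tower of height $O(m)+\log^*k$.

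### 1.3 Finitely generated types

A type is *finitely generated* if there is a finite set of closed typed $\lambda$-terms whose applicative combinations include all closed terms of that type, up to $\beta\eta$-equality. Statman asked whether every type is finitely generated. Joly gave a negative answer and a classification for the calculus with one atom $o$ [Jol00, Jol01]. There, a type is finitely generated if and only if its closed normal terms can be written with boundedly many variables. The inhabited such types are those of rank at most 2, together with the types $A_1\to\dots\to A_r\to o$ in which each $A_i$ is $o$, $o\to o$, or $(o\to\dots\to o)\to o$.

This is the closest earlier result. It says when finitely many generators suffice, whereas we also need their rate of growth when they do not. Our proofs do not use it.

### 1.4 Contribution & Roadmap

#### 1.4.1 Contribution

For every simple type, over any number of atoms, we provide:

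1. a *receiver* of size $O(\log^*n)$ that acquires any program of size at most $n$ in one exchange with a cooperating sender (Theorem 1);
2. when width is unbounded, a *matching worst-case lower bound*, valid for any number of helpers and exchanges, even if the receiver is tailored to the program (Theorem 2);
3. the resulting *decidable dichotomy* (Corollary 1), and the same dichotomy for the number of distinct axiom instances in TCL (Corollary 2).

#### 1.4.2 Roadmap

Section 2 defines program transfer and states the upper bound. Section 3 proves the lower bound and draws the consequences. Section 4 discusses earlier work. Two proofs are given in the appendices.

## 2 Program transfer in TiCL

### 2.1 Terms and programs

**Definition 1** (iCL and TiCL [Kra12a]). Fix a set of agents with two distinct members $a$ and $b$.

- *Terms* are given by $T::=x\mid\mathtt K_c\mid\mathtt S_c\mid(T,T)$, where $c$ is an agent. We write pairs as left-associative applications.
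- A *$c$-step* replaces a subterm $\mathtt K_cUV$ by $U$, or a subterm $\mathtt S_cUVW$ by $UW(VW)$. We write $\twoheadrightarrow$ for zero or more steps of any agents.
- *Types* are built from atoms with $\to$. Terms are typed by the usual rules for variables and application, and by the axiom schemas
$$\mathtt K_c:X\to Y\to X,\qquad \mathtt S_c:(X\to Y\to Z)\to(X\to Y)\to X\to Z.$$
- A *combinator* is a variable-free term. It is a *$c$-combinator* if all its subscripts are $c$.

We call $\mathtt K_c$ and $\mathtt S_c$ *foreign* when $c\ne a$. We write $\#_a(T)$ for the number of occurrences of $\mathtt K_a$ and $\mathtt S_a$ in $T$.

The *size* of a $\lambda$-term or type is the number of nodes of its syntax tree, and $|\sigma|$ is the size of $\sigma$. The *height* of a term is the number of nodes on a longest branch. Atoms have *depth* $0$, and $Y\to Z$ has depth one more than the greater of the depths of $Y$ and $Z$. A *combination* of given typed terms is a well-typed term built from them by application alone. Finally,

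$$\exp_0(x)=x,\quad \exp_{j+1}(x)=2^{\exp_j(x)},\quad \mathrm{tow}(k)=\exp_k(1),\quad \log^*n=\min\{k\mid \mathrm{tow}(k)\ge n\}.$$

**Definition 2** (Programs and width). A *long normal form* is a typed term $\lambda\vec x.\,y\,U_1\cdots U_r$ in which $y\,U_1\cdots U_r$ has atomic type and each $U_i$ is a long normal form. A *program* of type $\sigma$ is a closed long normal form of that type. Its *width* is the greatest number of free variables in one of its subterms. A type has *bounded width* if the widths of its programs are bounded.

**Example.** The numeral type $\nu=(o\to o)\to o\to o$ has bounded width. The type $((o\to o)\to o)\to(o\to o\to o)\to o$ does not, because of the programs
$$\lambda l\,p.\ l(\lambda x_1.\cdots l(\lambda x_r.\ p\,x_1(p\,x_2(\cdots x_r)))\cdots).$$
Nor does $\nu\to\nu$, the type of the unary extended polynomials. Given variables $n:\nu$ and $x:o$, one can use $n\,g\,x$ in place of $l\,g$, and $n\,(\lambda z.u)\,v$ in place of $p\,u\,v$.

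**Definition 3** (Views, shares, and receivers). Let $t$ be a program of type $\sigma$.

- The *view* $\langle T\rangle$ of a term $T$ is the $\lambda$-term obtained by replacing $\mathtt K_a$ by $\mathbf K=\lambda xy.x$ and $\mathtt S_a$ by $\mathbf S=\lambda xyz.xz(yz)$, and by reading foreign combinators as free variables.
- A combinator $T$ *teaches* $t$ if $\vdash T:\sigma$ and $T\twoheadrightarrow P$ for some $P$ with $\langle P\rangle=_{\beta\eta}t$.
- The *share* of $t$ is the least $\#_a(T)$ over all $T$ that teach $t$. The greatest share of a program of type $\sigma$ and size at most $n$ is $\mathrm{share}_\sigma(n)$, taken to be $0$ if there is no such program.
- An $a$-combinator $R$ *receives* $t$ if there is a $b$-combinator $B$ such that $\vdash RB:\sigma$ and $RB$ reduces, by $a$-steps followed by $b$-steps, to an $a$-combinator $P$ with $\langle P\rangle=_{\beta\eta}t$.

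If $R$ receives $t$ by means of $B$, then $RB$ teaches $t$. Teaching is much more liberal: it restricts neither the shape of $T$ nor the order of steps, and it allows unused foreign code in $P$. We prove the upper bound for receiving and the lower bound for teaching.

**Fact 1** (Standard properties [HS08, SU06]).

1. Simply typed $\lambda$-terms are strongly normalising. Each is $\beta\eta$-equal to exactly one long normal form of its type in its context.
2. Suppose that a $\beta$-normal term has type $\sigma$ and that its free variables have atoms of $\sigma$ as types. Then the types of its subterms and bound variables are subtypes (subformulas) of $\sigma$. Hence passing to the long normal form multiplies its size by at most a constant depending on $\sigma$.
3. If a typed $\lambda$-term has height $h$ and the types of all its subterms have depth at most $d$, then its $\beta$-normal form has height at most $\exp_d(h)$.
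4. Let $\lambda_cx.T$ be bracket abstraction with $\mathtt K_c$ and $\mathtt S_c$, which is Kramer's interactive lambda-operator. It obeys the typing rule of $\lambda$-abstraction, $(\lambda_cx.T)U$ reduces to $T[U/x]$ by $c$-steps, and $\langle\lambda_ax.T\rangle=_{\beta\eta}\lambda x.\langle T\rangle$.

For (3), recall that one bottom-up pass removes all redexes whose function type has the greatest depth, and turns height $h$ into at most $2^h$. By (4), every closed typed $\lambda$-term has a *translation* into an $a$-combinator of the same type. In particular, shares are finite.

### 2.2 Receivers

**Lemma 1** (Assembly by the sender). *Let $g_1:G_1,\dots,g_l:G_l$ be typed $a$-combinators. There is an $a$-combinator $R$ with $\#_a(R)=3+2l+\sum_i\#_a(g_i)$ that receives every program that is $\beta\eta$-equal to the view of a combination of the $g_i$.*

*Proof.* Let $R_0=\mathtt S_a\mathtt K_a\mathtt K_a$, $R_j=\mathtt S_aR_{j-1}(\mathtt K_ag_j)$, and $R=R_l$. By induction, $R_jB$ reduces to $Bg_1\cdots g_j$ by $a$-steps, and for every $\sigma$,
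$$\vdash R_j:(G_1\to\dots\to G_l\to\sigma)\to G_{j+1}\to\dots\to G_l\to\sigma.$$
Given a combination $P(g_1,\dots,g_l)$ of type $\sigma$, take $B=\lambda_bx_1.\cdots\lambda_bx_l.\,P(x_1,\dots,x_l)$ and apply Fact 1.4. ∎

**Remark 1** (Untyped reception). Without the typing requirement, take $g_1=\mathtt K_a$ and $g_2=\mathtt S_a$. The resulting $R$ has nine basic combinators and acquires every $a$-combinator. In TiCL, however, each $g_i$ is handed over at one type only.

**Theorem 1** (Small receivers). *For every type $\sigma$ there is a constant $c_\sigma$ such that for every $k\ge0$, some $a$-combinator $R$ with $\#_a(R)\le c_\sigma(k+1)$ receives all programs of type $\sigma$ and width less than $\mathrm{tow}(k)$.*

*Proof.* See Appendix A. ∎

## 3 Large shares from unbounded width

### 3.1 Syntactically

Fix a type $\sigma$. For each atom $o$ of $\sigma$, reserve a variable $z_o:o$. A *dummy* is a term $\lambda\vec v.z_o$. Every type built from the atoms of $\sigma$ has a dummy.

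The types in a teaching term can be arbitrarily large. Our first lemma shows that the recipient gains nothing from their size.

**Lemma 2** (Shallow types). *Let $T$ teach a program $t$ of type $\sigma$. Suppose that some derivation of $\vdash T:\sigma$ uses $m$ distinct instances of the axioms for $\mathtt K_a$ and $\mathtt S_a$, and let $d=6m+|\sigma|$. Then there are*

- *a subtype-closed set $\mathcal T$ of at most $d$ types over the atoms of $\sigma$, each of depth at most $d$, and*
- *a combination $Q:\sigma$ of dummies and of typed instances of $\mathbf K$ and $\mathbf S$,*

*such that $Q=_{\beta\eta}t$ and all subterms of $Q$ have types in $\mathcal T$.*

*Proof.* Annotate each basic combinator of $T$ with its type in the derivation. A step preserves the well-typedness of an annotated term, and it only copies, moves, or erases annotated combinators. So $T\twoheadrightarrow P$, where $\langle P\rangle=_{\beta\eta}t$ and the annotated term $P:\sigma$ uses only the given $m$ instances of $\mathtt K_a$ and $\mathtt S_a$.

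An $a$-step induces at least one $\beta$-step on the view, which is typed if differently annotated foreign combinators are read as different variables. Hence $a$-steps terminate, and we may assume that $P$ admits none. Every subterm of $P$ then either has a foreign head or has one of the forms
$$\mathtt K_a,\qquad \mathtt K_aU,\qquad \mathtt S_a,\qquad \mathtt S_aU,\qquad \mathtt S_aUV.\tag{1}$$

*Removing foreign code.* Replace each maximal subterm with a foreign head by a fresh variable of its type, and call the result $P^\circ$. Let $N$ be the $\beta$-normal form of $\langle P^\circ\rangle$. The views of the replaced subterms have normal forms that consist of a free variable applied to arguments. Substituting these into $N$ creates no redex, so it yields the $\beta$-normal form of $\langle P\rangle$. That normal form is closed, because $t$ is closed and $\eta$-steps preserve free variables. Hence no fresh variable occurs in $N$. Consequently $\langle P^\circ\rangle=_{\beta\eta}t$, whatever we substitute for the fresh variables.

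*Pruning types.* The schema for $\mathtt S_a$ displays six arrows, and the schema for $\mathtt K_a$ displays two. Let $\mathcal E$ consist of the arrow subtypes of $\sigma$ and of the types rooted at the displayed arrows in the $m$ instances. Fix an atom $o_0$ of $\sigma$, and define

- $(Y\to Z)^*=Y^*\to Z^*$ if $(Y\to Z)\in\mathcal E$;
- $o^*=o$ if $o$ is an atom of $\sigma$;
- $Y^*=o_0$ in all other cases.

The range $\mathcal T$ of this map is subtype-closed and has at most $d$ members. The arrows along a branch of $Y^*$ come from distinct members of $\mathcal E$, so $Y^*$ has depth at most $d$.

We have $\sigma^*=\sigma$, and each of the $m$ instances is mapped to an instance of the same schema. By (1), the function part of every application in $P^\circ$ has its type in $\mathcal E$. So $P^\circ$ stays well typed when each type $Y$ is replaced by $Y^*$. To obtain $Q$, take its view and substitute dummies for the fresh variables. ∎

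For the rest of Sections 3.1 and 3.2, suppose that $\sigma$ has unbounded width. An *$X$-binder* is an abstraction over a variable of type $X$, and an *$X$-occurrence* is an occurrence of such a bound variable.

**Lemma 3** (Room for data). *There is a type $X$ such that for every $N\ge1$, some program of type $\sigma$ and size $O(N)$ has a subterm that lies below at least $N$ $X$-binders and contains at least $N$ $X$-occurrences.*

*Proof.* See Appendix B. ∎

Fix such an $X$. An *open program* is a long normal form of type $\sigma$ whose free variables are among the $z_o$. We assume that distinct binders bind distinct variables.

**Definition 4** (Traces and towers). Let $u$ be an open program. The variable of an $X$-binder has *level* $i$ if exactly $i$ other $X$-binders lie above that binder. It is *ordinary* if $i\ge3$. The *trace* of $u$ lists the $X$-occurrences of $u$ from left to right, as follows:

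- those of level $0$ are omitted;
- those of level $1$ are written $\flat$, and those of level $2$ are written $\sharp$;
- ordinary variables are written as themselves.

A *row* is a word $f\,p\,\flat\,q\,\flat$, where the *label* $f$ is an ordinary variable and $p,q$ are possibly empty words of ordinary variables. A *block* is a non-empty sequence of rows. We call $u$ a *$k$-tower* if its trace is $W_0\sharp W_1\sharp\cdots\sharp W_k$ for blocks $W_j$ such that:

- **(T1)** distinct rows of a block have distinct labels;
- **(T2)** for $j\ge1$ and each row $f\,p\,\flat\,q\,\flat$ of $W_j$, every label of $W_{j-1}$ occurs in $pq$;
- **(T3)** for every set $F$ of ordinary variables, each block has a row with all variables of $p$ inside $F$ and all variables of $q$ outside $F$.

**Lemma 4** (Size of towers).

1. *Every $k$-tower has size at least $\mathrm{tow}(k)$.*
2. *Some program $t_k$ of type $\sigma$ and size $O(\mathrm{tow}(k)^3)$ is a $k$-tower.*

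*Proof.* For (1), let $r_j$ be the number of rows of $W_j$. By (T1), $W_{j-1}$ has $r_{j-1}$ labels. For each set $F$ of these labels, (T3) supplies a row of $W_j$. By (T2), $F$ is exactly the set of labels of $W_{j-1}$ that occur in the part $p$ of this row. Distinct sets therefore get distinct rows, and $r_j\ge2^{r_{j-1}}$. Since $r_0\ge1$, we have $r_k\ge\mathrm{tow}(k)$.

For (2), take variables $f_1,\dots,f_{\mathrm{tow}(k)}$ and let $W_0=f_1\flat\flat$. For $j\ge1$, let $W_j$ have one row for each subset of $\{f_1,\dots,f_{\mathrm{tow}(j-1)}\}$, with $p$ listing the subset and $q$ its complement. Label these rows $f_1,\dots,f_{\mathrm{tow}(j)}$. The word $w=W_0\sharp\cdots\sharp W_k$ satisfies (T1)–(T3) and has length $\ell=O(\mathrm{tow}(k)^3)$.

Apply Lemma 3 with $N=\ell+3$, and identify the $f_i$ with distinct ordinary variables bound above the subterm that it provides. A program remains a program when an occurrence is redirected to another binder of the same type above it. Redirect the first $\ell$ $X$-occurrences in the subterm so that they spell $w$. Redirect every other $X$-occurrence of the program to the level-$0$ binder above it. The resulting program has trace $w$. ∎

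### 3.2 Semantically

For a finite set $D$, the *full model* over $D$ interprets every atom as $D$, and interprets $Y\to Z$ as the set of all functions from $[\![Y]\!]$ to $[\![Z]\!]$. Terms that are $\beta\eta$-equal have equal values in it.

**Lemma 5** (A small model recognises towers). *For each $k\ge1$ there are a set $D$ with $16\le|D|\le\exp_3(O(k))$ and values in $D$ for the $z_o$, such that every open program with the same value as a $k$-tower is a $k$-tower.*

*Proof.* We first express the tower conditions by a word automaton, and then simulate that automaton in the model.

*Readings.* Let $F$ be a set of ordinary variables of an open program $u$. The *$F$-reading* of $u$ is a word over $\{\flat,\sharp,0,1,\bullet\}$, formed like the trace with two changes. An ordinary occurrence is written $1$ if its variable is in $F$, and $0$ otherwise. In addition, $\bullet$ is written at the binder of each variable in $F$.

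Then $u$ is a $k$-tower if and only if each of its readings satisfies the following conditions, where $\bullet$ is ignored when parsing rows:

- **(R0)** it consists of $k+1$ blocks separated by $\sharp$, with bits in place of variables;
- **(R1)** if it contains exactly one $\bullet$, then no block has two rows labelled $1$;
- **(R2)** if a block has a row labelled $1$, then each row of the next block, if any, has a $1$ in $pq$;
- **(R3)** each block has a row with $p\in1^*$ and $q\in0^*$.

Indeed, (R0) expresses the shape of the trace, and (T1)–(T3) imply (R1)–(R3) for every $F$. Conversely, (R1) and (R2) for singletons $F$ give (T1) and (T2), and (R3) for all $F$ is (T3).

A deterministic automaton with $s=O(k)$ states checks (R0)–(R3), since it needs only a block counter and a fixed number of flags. Let $M$ be the monoid of all maps on its states, and let $h$ be the morphism that sends each word to its transition map. Then the set
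$$H(u)=\{h(w)\mid w\text{ is a reading of }u\}$$
determines whether $u$ is a $k$-tower. It remains to recover $H(u)$ from the value of $u$.

*The model.* Let $D$ be the set of functions from $\{0,1,2,3\}$ to subsets of $M$. The argument will record the number of enclosing $X$-binders, capped at $3$. We have $|D|=2^{4s^s}$, which is within the stated bounds. The set $D$ is a monoid under the pointwise product of subsets. For a word $w$, let $\hat w\in D$ be constantly $\{h(w)\}$. Give each $z_o$ the value $\hat\epsilon$, where $\epsilon$ is the empty word.

Define maps ${\uparrow_Y}:D\to[\![Y]\!]$ and ${\downarrow_Y}:[\![Y]\!]\to D$ by induction on $Y$. Both are the identity at atoms. Put
$$({\uparrow_{Y\to Z}}\,e)(v)={\uparrow_Z}(e\cdot{\downarrow_Y}v).$$
For $g\in[\![Y\to Z]\!]$ and a word $w$, abbreviate $g_w={\downarrow_Z}(g({\uparrow_Y}\hat w))$. If $Y\ne X$, put ${\downarrow_{Y\to Z}}\,g=g_\epsilon$. Otherwise, put
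$$
({\downarrow_{X\to Z}}\,g)(i)=\begin{cases}g_\epsilon(1)&i=0,\\ g_\flat(2)&i=1,\\ g_\sharp(3)&i=2,\\ g_0(3)\ \cup\ h(\bullet)\,g_1(3)&i=3.\end{cases}\tag{2}
$$

*Correctness.* Let $U$ be a long normal form of type $Y$, let $\gamma$ assign a word to each of its free variables, and let $i\le3$. Let $L(U,\gamma,i)$ be the set of readings of $U$ obtained by counting levels from $i$ and writing $\gamma(x)$ at each occurrence of a free variable $x$. Let $[\![U]\!]_\gamma$ be the value of $U$ when each free $x$ has the value ${\uparrow}\widehat{\gamma(x)}$. We show by induction on $U$ that
$$({\downarrow_Y}[\![U]\!]_\gamma)(i)=h(L(U,\gamma,i)).\tag{3}$$

- Let $U=x\,U_1\cdots U_r$ have atomic type. Unfolding $\uparrow$ gives
$$[\![U]\!]_\gamma=\widehat{\gamma(x)}\cdot{\downarrow}[\![U_1]\!]_\gamma\cdots{\downarrow}[\![U_r]\!]_\gamma.$$
Membership in $F$ is chosen independently for the binders of different arguments, so $L(U,\gamma,i)=\gamma(x)L(U_1,\gamma,i)\cdots L(U_r,\gamma,i)$. The induction hypothesis gives (3).
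- Let $U=\lambda x.U'$ and $g=[\![U]\!]_\gamma$, so that $g_w={\downarrow}[\![U']\!]_{\gamma[x\mapsto w]}$. If $x$ does not have type $X$, then it is read as $\epsilon$ and $i$ is unchanged. If it has type $X$ and $i=0,1,2$, then it is read as $\epsilon,\flat,\sharp$ respectively, and $i$ increases by one. If it has type $X$ and $i=3$, then it is read either as $0$, or as $1$ after an initial $\bullet$. These are exactly the clauses that define ${\downarrow}g$.

For an open program $u$, (3) yields $H(u)=({\downarrow_\sigma}[\![u]\!])(0)$. ∎

**Theorem 2** (Lower bound). *Let $\sigma$ have unbounded width. There are a constant $c$ and programs $t_k$ of type $\sigma$ and size $O(\mathrm{tow}(k)^3)$, for $k\ge1$, with the following property. If $T$ teaches $t_k$, then every derivation of $\vdash T:\sigma$ uses at least*
$$\frac{k-\log^*k}{18}-c$$
*distinct instances of the axioms for $\mathtt K_a$ and $\mathtt S_a$. In particular, $\mathrm{share}_\sigma(n)\ge(\frac1{18}-o(1))\log^*n$.*

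*Proof.* Take $t_k$ from Lemma 4 and the model from Lemma 5. Suppose that $T$ teaches $t_k$ and has a derivation with $m$ such instances. Take $d=6m+|\sigma|$, $\mathcal T$, and $Q$ from Lemma 2.

Since $x^x\le\exp_2(x)$, every type in $\mathcal T$ has at most $E=\exp_{2d}(|D|)$ values. Consider the combinations of the dummies and instances in $Q$ that have type $\sigma$ and the same value as $Q$. All their subterms have types in $\mathcal T$, which is subtype-closed. Let $Q'$ be one with the fewest applications.

No branch of the application tree of $Q'$ contains two subterms with the same type and value, for otherwise we could replace the upper one by the lower one. Each branch therefore has at most $dE$ nodes. The dummies and instances at the leaves have height at most $d+6$. So, as a $\lambda$-term, $Q'$ has height at most
$$dE+d+6\le2^E=\exp_{2d+1}(|D|).$$
By Fact 1.3, its $\beta$-normal form has height at most $\exp_{3d+1}(|D|)$, and hence size at most $\exp_{3d+2}(|D|)$. By Fact 1.2, its long normal form $u$ is larger by at most a factor $C$ that depends only on $\sigma$.

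Now $u$ is an open program with the same value as $t_k$. By Lemma 5 it is a $k$-tower. So Lemma 4.1 gives
$$\mathrm{tow}(k)\le C\exp_{3d+2}(|D|)\le\mathrm{tow}\bigl(3d+\log^*k+O(1)\bigr).$$
Hence $k\le18m+\log^*k+O(1)$, which is the first claim.

For the second claim, note that $m\le\#_a(T)$, and take $k=\log^*n-2$. For large $n$, the size of $t_k$ is at most $\mathrm{tow}(k+1)<n$. ∎

### 3.3 More results

**Corollary 1** (Dichotomy for program transfer). *For every type $\sigma$, exactly one of the following holds, and it is decidable which.*

1. *The type has bounded width, and a single $a$-combinator receives all its programs.*
2. *The type has unbounded width, no $a$-combinator receives all its programs, and $\mathrm{share}_\sigma(n)=\Theta(\log^*n)$.*

*Proof.* A program of size at most $n$ has width less than $n$. Apply Theorem 1, with a fixed $k$ in the first case and with $k=\log^*n$ in the second, and apply Theorem 2. For decidability, see Appendix B. ∎

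The result has a purely non-interactive reading. Under the Curry–Howard isomorphism, programs are normal natural-deduction proofs and TCL-terms are Hilbert-style proofs.

**Corollary 2** (Axiom instances and finite generation). *Let $\sigma$ be a simple type over any number of atoms. Let $\iota_\sigma(n)$ be the least $m$ such that each program of type $\sigma$ and size at most $n$ is $\beta\eta$-equal to a TCL-proof of $\sigma$ with at most $m$ distinct axiom instances.*

1. *If $\sigma$ has bounded width, then it is finitely generated and $\iota_\sigma(n)=O(1)$.*
2. *Otherwise, it is not finitely generated and $\iota_\sigma(n)=\Theta(\log^*n)$.*

*Proof.* Appendix A expresses all programs of width less than $\mathrm{tow}(k)$ as combinations of $O(k+1)$ typed generators, each with a translation of bounded size. This gives (1) and the upper bound in (2). A TCL-proof, read as an $a$-combinator, teaches its own program in zero steps. So Theorem 2 gives the lower bound. Finally, translating a finite generating set would make $\iota_\sigma$ bounded. ∎

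## 4 Related work

### 4.1 Results

Our bounds are consistent with Kramer's equipotency result, which concerns the existence of single-agent equivalents. They show that the uniform version, with one receiver per type, holds exactly at the types of bounded width. The sequels [Kra12b, Kra13] develop the modal side of his theory.

For one atom, the statements about finite generation in Corollary 2 are Joly's [Jol01]. His condition of boundedly many variables is equivalent to bounded width. To our knowledge, the two $\log^*n$ bounds, the treatment of arbitrarily many atoms, and the results on program transfer are new.

### 4.2 Techniques

The upper bound combines three known devices. Sending a term as a function of its constructors is the encoding of Böhm and Berarducci [BB85]. Passing environments through combinators is in the style of Curien [Cur86]. Representing iterated powersets in simple types goes back to Statman [Sta79] and Mairson [Mai92].

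For the lower bound, the link between finite generation and finite models comes from the work of Loader [Loa01] and Joly on $\lambda$-definability (see [BDS13]). There, too, bound variables encode data that a finite model checks. Our towers are related to Stockmeyer's nested counters [Sto74]. The maps $\uparrow$ and $\downarrow$ are a finite variant of normalisation by evaluation [BS91], and the pruning in Lemma 2 is a variant of the usual size argument for principal types.

## 5 Conclusion

### 5.1 Assessment

In untyped iCL, a fixed receiver can acquire every program. In TiCL, at each type of unbounded width, every fixed contribution by the recipient leaves some program out of her reach, however much the others compute. The necessary contribution grows like $\log^*n$, and no type has an intermediate rate. Further exchanges and further helpers improve the worst case by at most a constant factor.

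These statements concern programs up to $\beta\eta$-equality. We claim no lower bound for coarser notions of meaning, such as the numerical function that a program computes.

### 5.2 Future work

We leave three questions open.

1. What is the exact leading constant?
2. Does the lower bound hold for almost all programs of a given size?
3. What is the cost when the sender must hand over a combinator of type $\sigma$ without re-encoding it?

## A Proof of Theorem 1

We exhibit $O(k+1)$ closed typed $\lambda$-terms, called *generators*, whose combinations express all programs of type $\sigma$ and width less than $\mathrm{tow}(k)$. With types erased, the generators come from a finite list that depends only on $\sigma$. Their translations therefore have bounded size, and Lemma 1 gives the theorem.

### A.1 Names

Fix an atom $o$ of $\sigma$ and let $\mathsf{Bool}=o\to o\to o$. Put
$$\mathsf{true}=\lambda uv.u,\quad\mathsf{false}=\lambda uv.v,\quad\neg U=\lambda uv.Uvu,\quad U\vee V=\lambda uv.Uu(Vuv),$$
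and define $\wedge$ by De Morgan's law. Let
$$I_0=\mathsf{Bool},\qquad I_{j+1}=(I_j\to\mathsf{Bool})\to\mathsf{Bool},\qquad E_j=I_j\to I_j\to\mathsf{Bool}.$$
Take the generators $\mathsf{true}:I_0$ and $\lambda xy.\mathsf{true}:E_0$, and for each $j<k$,
$$
\begin{aligned}
\mathsf{nil}&=\lambda p.\,\mathsf{false}&&:I_{j+1},\\
\mathsf{cons}&=\lambda x\,L\,p.\ p\,x\vee L\,p&&:I_j\to I_{j+1}\to I_{j+1},\\
\mathsf{lift}&=\lambda q\,L\,L'.\ (L\sqsubseteq_qL')\wedge(L'\sqsubseteq_qL)&&:E_j\to E_{j+1},
\end{aligned}
$$
where $L\sqsubseteq_qL'$ abbreviates $\neg\bigl(L(\lambda x.\neg(L'(q\,x)))\bigr)$.

We claim that for each $j\le k$ there are $\mathrm{tow}(j)$ combinations of type $I_j$, called *names*, and a combination $\mathsf{eq}_j:E_j$ that returns $\mathsf{true}$ on equal names and $\mathsf{false}$ on distinct names.

For $j=0$, take the first two generators. For the inductive step, represent each set $A$ of names of type $I_j$ by one list $L_A$, built with $\mathsf{cons}$ and $\mathsf{nil}$. Then $L_A\,p$ is $\beta$-equal to the disjunction of the terms $p\,x$ for $x\in A$. Hence $L_A\sqsubseteq_{\mathsf{eq}_j}L_{A'}$ reduces to the truth value of $A\subseteq A'$. So the lists $L_A$ and the term $\mathsf{eq}_{j+1}=\mathsf{lift}\,\mathsf{eq}_j$ are as claimed.

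This uses $3k+2$ generators for each atom of $\sigma$. For a type $Y=Y_1\to\dots\to Y_r\to o$, write $I_Y$ and $\mathsf{eq}_Y$ for the $I_k$ and $\mathsf{eq}_k$ built over $o$. Write $\bar\imath$ for the $i$-th name of that type, where $0\le i<\mathrm{tow}(k)$.

### A.2 Programs

Let $\Delta$ range over the sets of subtypes of $\sigma$, each listed in a fixed order. A *$\Delta$-environment* is a list $\vec e$ with one entry $e_Y:I_Y\to Y$ for each $Y\in\Delta$. Let $Z^\Delta$ be the type of functions that take these entries and return a value of type $Z$. In particular, $Z^\emptyset=Z$.

For each $\Delta$, add the following generators, the first for each $Y\in\Delta$ and the other two for each subtype $Y\to Z$ of $\sigma$:
$$
\begin{aligned}
\mathsf{var}&=\lambda i\,\vec e.\ e_Y\,i&&:I_Y\to Y^\Delta,\\
\mathsf{app}&=\lambda u\,v\,\vec e.\ u\,\vec e\,(v\,\vec e)&&:(Y\to Z)^\Delta\to Y^\Delta\to Z^\Delta,\\
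\mathsf{abs}&=\lambda q\,i\,u\,\vec e\,x.\ u\,\vec e\,'&&:(I_Y\to I_Y\to\mathsf{Bool})\to I_Y\to Z^{\Delta\cup\{Y\}}\to(Y\to Z)^\Delta.
\end{aligned}
$$
Here $\mathsf{Bool}$ is taken over the final atom of $Y$. The $(\Delta\cup\{Y\})$-environment $\vec e\,'$ agrees with $\vec e$ except that
$$
e'_Y=\begin{cases}\lambda j\,\vec v.\ q\,i\,j\,(x\,\vec v)\,(e_Y\,j\,\vec v)&\text{if }Y\in\Delta,\\ \lambda j.\,x&\text{otherwise,}\end{cases}
$$
where $\vec v$ is a full list of arguments for $Y$. The number of these generators, and their untyped forms, depend only on $\sigma$.

Let $t$ be a program of width less than $\mathrm{tow}(k)$, with distinct bound variables. Going down from the root, give the variable $x$ of each subterm $\lambda x.U$ a number $n(x)<\mathrm{tow}(k)$ that differs from the numbers of the free variables of $\lambda x.U$. The width bound makes this possible.

For an occurrence of a subterm $U:Z$ in $t$, let $\Delta$ be the set of types of the variables bound above it. Define a combination $[U]:Z^\Delta$ by
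$$[x]=\mathsf{var}\ \overline{n(x)},\qquad[UV]=\mathsf{app}\,[U]\,[V],\qquad[\lambda x.U]=\mathsf{abs}\ \mathsf{eq}_Y\ \overline{n(x)}\ [U],$$
where $Y$ is the type of $x$.

We claim that $[U]\,\vec e=_{\beta\eta}U$ whenever $\vec e$ contains no variable bound in $U$ and $e_Y\,\overline{n(y)}=_{\beta\eta}y$ for each free variable $y:Y$ of $U$. We use induction on $U$. The cases of variables and applications follow by unfolding.

For an abstraction with $x:Y$, we have $[\lambda x.U]\,\vec e=_\beta\lambda x.[U]\,\vec e\,'$ and $e'_Y\,\overline{n(x)}=_{\beta\eta}x$. If $y\ne x$ is free in $U$ and has type $Y$, then $Y\in\Delta$ and $n(y)\ne n(x)$. Hence
$$e'_Y\,\overline{n(y)}=_{\beta\eta}e_Y\,\overline{n(y)}=_{\beta\eta}y.$$
The entries at other types are unchanged. So the induction hypothesis applies to $U$ and $\vec e\,'$, which proves the claim.

At the root, $\Delta=\emptyset$. Thus $[t]:\sigma$ and $[t]=_{\beta\eta}t$. ∎

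## B Proof of Lemma 3 and of decidability

Call the occurrences of subterms of atomic type in a program its *nodes*. By Fact 1.2, they form a tree in which each node has at most $|\sigma|$ children. At most $|\sigma|$ binders lie between a node and a child, or above the root.

The *state* of a node consists of its type and the set of types of the variables bound above it. There are at most $s=|\sigma|2^{|\sigma|}$ states. If a node and a proper descendant have the same state, then the segment between them can be repeated any number of times. Each variable occurrence still has a binder of its type above it, and choosing such binders yields a program.

Let $N_0=(2|\sigma|)^{s+2}$, and consider the following condition.

> $(\ast)$ For some type $X$, some program of type $\sigma$ has a node $\mu$ that lies below more than $N_0$ $X$-binders and contains more than $N_0$ $X$-occurrences.

Unbounded width implies $(\ast)$. Indeed, the free variables of any subterm are all free in a single node, and they have at most $|\sigma|$ different types.

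Now assume $(\ast)$. We find two repeatable segments.

- *Above $\mu$.* More than $s$ edges on the path from the root to $\mu$ carry an $X$-binder. Two of their lower endpoints have the same state, and the segment between these endpoints has an $X$-binder on that path.
- *Below $\mu$.* Call the number of $X$-occurrences in a node its *weight*. Descend from $\mu$, always to a heaviest child. From weight $w\ge2$, this leads to weight at least $(w-1)/|\sigma|\ge w/(2|\sigma|)$. The descent ends at weight at most $1$, so it meets more than $s$ different weights. Two nodes of different weights thus have the same state, and the segment between them contains an $X$-occurrence.

Repeat each segment $N$ times. The resulting program has size $O(N)$, and it has a node below at least $N$ $X$-binders that contains at least $N$ $X$-occurrences. This proves Lemma 3.

Redirecting $N$ of these occurrences to distinct binders above the node gives width at least $N$. So $(\ast)$ is equivalent to unbounded width.

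Finally, replace each variable in a program by its type. The resulting trees form a regular tree language over a finite alphabet, as the states above show. With counters capped at $N_0+1$, condition $(\ast)$ becomes the non-emptiness of a finite tree automaton that is computable from $\sigma$. It is therefore decidable. ∎
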